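# The Cost of Common Overlap: Minimax Estimation of Trimmed Causal Effects with Many Treatment Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized overlap average treatment effect (GOATE) averages over units whose smallest propensity score, across $K+1$ arms, is at least $\tau$. We ask what this minimum costs when propensities must be learned separately in each of $G$ clusters of $r$ units. We give a necessary and sufficient condition on $(K,\tau,r,G)$ for uniformly consistent estimation, with no logarithmic slack. For $\tau\asymp1/K$, the identified set shrinks to a point exactly when $r\gg K^{3/4}$, so no cluster needs to contain every arm. Estimation is much harder. If $\log G\le K^{1/2-\epsilon}$, the minimax risk has order $G^{-1/2}+\min\{1,\log(eK)/(r\tau)\}^{\kappa/2}$, where $\kappa$ is the margin exponent, and no debiasing improves on trimming by sample shares. In all other regimes we determine the risk within a factor $\log^\kappa(eK)$.

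**JEL Codes:** C14, C21, C55

**Keywords:** multi-arm causal inference, trimming, weak overlap, partial identification, minimax risk

## 1 Introduction

Comparisons of many treatments are easiest to interpret when they all refer to one population. Linear regression does not provide such comparisons (Goldsmith-Pinkham *et al.*, 2024), and full-population effects are out of reach under weak overlap. Çetin (2025) therefore targets the GOATE, the average effect on the set $\{\min_k p_k(W)\ge\tau\}$. That paper allows clustered data and a growing number of arms, and it imposes a margin condition at the threshold. It assumes accurate first-stage estimates, which leaves open how much data is needed to find the overlap population. One deficient arm is enough to exclude a unit, and most arms are rare when $K$ is large.

Several literatures bear on this question. Trimming is developed by Crump *et al.* (2009) and extended to several arms by Yang *et al.* (2016). Yang and Ding (2018) and McClean *et al.* (2024) handle estimated propensities by smoothing the trimming indicator. Lee and Weidner (2021) and Zeng *et al.* (2024) study binary treatments in many small cells, without trimming. For a population of $G$ coins tossed $r$ times each, Tian *et al.* (2017) and Vinayak *et al.* (2019) find the resolution $\{r\min(r,\log G)\}^{-1/2}$. Threshold functionals of such populations are studied in arXiv:2612.48663. Our case $K=1$ is a variant of those results. Our subject is the dependence on $K$.

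The closest mathematics comes from complexity theory. Sherstov (2018) shows that a polynomial of degree $O(\sqrt N K^{1/4})$ can approximate whether a list of $N$ items covers a range of size $K$. Bun, Kothari and Thaler (2018) show that the resulting order $N^{3/4}$ is tight up to logarithms. We borrow their strategies: an outer polynomial of degree $\sqrt K$ with controlled coefficients, and a composition of dual measures followed by removal of heavy inputs. We also use the search recursion of Høyer, Mosca and de Wolf (2003). The connection between this work and trimming appears to be new. The degree bounds involve neither sampling variance nor a margin, and our proofs do not invoke them.

There are three contributions. First, we locate the identification threshold at $r\asymp K^{1/4}/\sqrt\tau$, with no logarithmic loss on either side. Second, we characterize the whole trade-off between the number and the size of clusters needed for consistency. Third, we show that plug-in trimming is rate-optimal unless the number of clusters is nearly exponential in $\sqrt K$. Thus the gain from debiasing that is available with two arms disappears with many.

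Section 2 gives the model. Sections 3 and 4 construct the estimator, Section 5 states the main results, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Setup and Assumptions

There are arms $0,\dots,K$ with $K\ge1$, and $G\ge3$ clusters of $r\ge1$ units each.

**Assumption 2.1** (Unconfoundedness within clusters). *Clusters are i.i.d. Given its cluster's type $W$, each unit is an independent draw of $(D,Y(0),\dots,Y(K))$. Potential outcomes lie in $[0,1]$ and are independent of $D$ given $W$. We observe $D$, $Y=Y(D)$ and the cluster label.*

Write $p_k=P(D=k\mid W)$ and $m_k=E[Y(k)\mid W]$. These act as unrestricted cluster effects, as with schools or hospitals that each have their own assignment practice. Put $p_{\min}=\min_kp_k$ and $T=\mathbf 1\{p_{\min}\ge\tau\}$. For a given arm $k\ge1$, the GOATE is
$$\theta_k=E[m_k-m_0\mid T=1].$$

**Assumption 2.2** (Overlap population). *$0<\tau\le1/(8K)$ and $P(T=1)\ge1/2$.*

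The bound on $\tau$ costs only a constant, since $p_{\min}\le1/(K+1)$ always.

**Assumption 2.3** (Anti-concentration). *For fixed $A>0$ and $\kappa\in(0,2]$, $P(|p_{\min}-\tau|\le h\tau)\le Ah^\kappa$ for all $0<h\le1/2$.*

This is Assumption 2.5 of Çetin (2025), with distance measured relative to $\tau$. Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–2.3. The minimax risk is
$$\mathcal R=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\theta_k(P)|.$$
Let $\mathcal W$ be the supremum of $|\theta_k(P)-\theta_k(P')|$ over pairs in $\mathcal P$ that give the same distribution of a cluster's data. It is the worst-case width of the identified set.

The results are expressed through $\lambda=\log(eK)$, $\ell=\min(r,\log G)$, and
$$\eta=\log\Big(e+\frac{\lambda\sqrt K}{\ell}\Big),\qquad L=\lambda+\frac{\ell}{\sqrt K},\qquad \Gamma=\min\Big\{1,\frac{\eta}{\sqrt{r\tau L}}\Big\}.\tag{1}$$
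Here $\Gamma$ is the relative precision with which our estimator resolves the threshold. Constants $c,C>0$ depend at most on $(A,\kappa)$ unless stated otherwise.

## 3 Debiased Trimming Indicators

Expectations in this section are conditional on $W$. Put $z_k=\sqrt{p_k}$, $z_{\min}=\min_kz_k$ and $t=\sqrt\tau$.

### 3.1 One Arm

Take a block of units whose size is Poisson with mean $\rho$. Its arm counts $N_k$ are independent Poisson$(\rho p_k)$ variables. Draw $\chi^2_{2N_k+1}$ variables independently and set $X_k=\{\chi^2_{2N_k+1}/(2\rho)\}^{1/2}$. We call $X=(X_0,\dots,X_K)$ a *view of size $\rho$*.

An entire function $u$ has *type $\omega$* if $|u(x+iy)|\le Me^{\omega|y|}$ for some $M$. We write $\operatorname{sinc}x=(\sin x)/x$.

**Lemma 3.1** (Exact debiasing). *$X_k$ is distributed as $|z_k+N(0,1/(2\rho))|$. Let $u$ be even and of type $\omega$, with values in $[-1,1]$ on $\mathbb R$. Then*
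$$\hat u=\sum_{j\ge0}\frac{(-1)^ju^{(2j)}}{(4\rho)^jj!}$$
*satisfies $E\hat u(X_k)=u(z_k)$ and $\sup_{\mathbb R}|\hat u|\le e^{\omega^2/(4\rho)}$.*

*Proof.* See Appendix A.1. □

### 3.2 The Minimum over Arms

A debiased indicator may leave $[0,1]$. We measure this by $[V]=\sup(|V|+|1-V|)$, which equals one for a genuine indicator.

**Proposition 3.1** (Testing the minimum). *There is an absolute constant $C_1\ge1$ with the following property. Take any $\rho,\ell,b>0$, compute $\eta$ and $L$ from this $\ell$ by (1), and let $\Delta\ge C_1\eta/\sqrt{\rho L}$. Then some function $V$ of two independent views of size $\rho$ satisfies:*

*(i) $[V]\le e^{C_1\ell}$, and $V\in\{0,1\}$ if $\ell\le1$;*

*(ii) $EV\in[0,1]$ for every $p$;*

*(iii) $EV\ge0.9$ if $z_{\min}\ge b+\Delta$, and $EV\le0.8$ if $z_{\min}\le b$.*

*Proof Sketch.* A product of $K+1$ debiased indicators pays the cost in Lemma 3.1 once per arm. We use a polynomial whose monomials involve only $O(\sqrt Ke^{-\eta})$ arms. Each arm costs $e^{O(L)}$ on average, and $\sqrt Ke^{-\eta}L\le\ell$. See Appendix A.2. □

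Every Boolean function $f$ has a multilinear extension, also written $f$. For independent statistics $V_i$,
$$Ef(V_1,\dots,V_n)=f(EV_1,\dots,EV_n),\qquad [f(V_1,\dots,V_n)]\le\prod_i[V_i].\tag{2}$$
Both follow from $f(v)=\sum_{x\in\{0,1\}^n}f(x)\prod_i v_i^{x_i}(1-v_i)^{1-x_i}$. Statistics with means in $[0,1]$ can therefore be combined as if they were coins.

Let $\mathrm{Amp}_n$ be the extension of "at least $0.85n$ inputs equal one". By Hoeffding's inequality, $\mathrm{Amp}_n(v,\dots,v)$ is within $e^{-n/200}$ of one for $v\in[0.9,1]$, and within $e^{-n/200}$ of zero for $v\in[0,0.8]$.

## 4 Estimator & Algorithm

Return to $\ell=\min(r,\log G)$. For $j\ge1$ put
$$n_j=1000j,\qquad \rho_j=\varepsilon2^{-j}r,\qquad \ell_j=\varepsilon2^{-j}\ell,\qquad \Delta_j=C_1\varepsilon^{-2}4^j\Gamma t.$$
The absolute constant $\varepsilon\in(0,1)$ is small enough that $\sum_j4n_j\rho_j\le r/16$ and $\sum_j2n_jC_1\ell_j\le\ell/8$. Let $M$ be the largest $j$ with $\Delta_j\le t/6$. If there is none, report $\hat\theta_k=0$.

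**Algorithm 1** (Multiscale debiased trimming). Steps 1–3 are run in each cluster, on disjoint blocks with independent Poisson sizes.

1. *Tests.* For each $j\le M$, compute $n_j$ copies of the statistic in Proposition 3.1 with parameters $(\rho_j,\ell_j,\Delta_j)$ and $b=t$. Combine them by $\mathrm{Amp}_{n_j}$ to get $F_j^+$. Repeat with $b=t-\Delta_j$ to get $F_j^-$.
2. *Trimming weight.* Set $H_0=0$, $H_j=F_j^++(1-F_j^+)F_j^-H_{j-1}$, and $H=H_M$.
3. *Outcomes.* On one more block, of mean size $\rho_0=r/16$, let $\bar Y_k$ be the mean outcome in arm $k$, or zero if that arm is empty. If $r\tau\ge\ell$, set $\hat m_k=\bar Y_k$. Otherwise set $\hat m_k=\bar Y_k\{1-E[\hat u(X_k)\mid N_k]\}$, where $u(x)=\operatorname{sinc}^2(x\sqrt{\rho_0\ell}/4)$. Define $\hat m_0$ likewise, and put $Z=H(\hat m_k-\hat m_0)$.
4. *Aggregation.* Set $H=Z=0$ in any cluster whose blocks require more than $r$ units. Average over clusters and report $\hat\theta_k=\bar Z/\max(\bar H,1/2)$.

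## 5 Minimax Theory & Identification

**Theorem 5.1** (Minimax risk). *Under Assumptions 2.1–2.3, for all $K,\tau,r,G$,*
$$c\Big[G^{-1/2}+\big(\Gamma\max\{\Gamma,\eta/\lambda\}\big)^\kappa\Big]\le\mathcal R\le C\big[G^{-1/2}+\Gamma^\kappa\big].$$
*Algorithm 1 attains the upper bound. In particular, along any sequence of designs,*
$$\mathcal R\to0\quad\Longleftrightarrow\quad G\to\infty\ \text{ and }\ \Gamma\to0.$$

**Theorem 5.2** (Identification). *Let $\Gamma_\infty=\min\{1,K^{1/4}/(r\sqrt\tau)\}$. Then*
$$c\big(\Gamma_\infty\max\{\Gamma_\infty,1/\lambda\}\big)^\kappa\le\mathcal W\le C\,\Gamma_\infty^\kappa.$$
*In particular, $\mathcal W\to0$ if and only if $r\sqrt\tau/K^{1/4}\to\infty$.*

*Proof Sketch.* For the upper bounds, the bias of $H$ decays fast enough away from the threshold to be integrated against Assumption 2.3. For the lower bounds, we perturb the law of one arm's propensity so that mass crosses $\tau$ while the counts barely change. All arms receive this perturbation with a common random intensity. Two laws for the intensity can share about $\sqrt{Ke^{-\eta}}$ moments and still give different overlap populations. See Appendices A.3–A.5. □

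**Corollary 5.3** (Optimality of plug-in trimming). *Fix $\epsilon\in(0,1/2)$. If $\min(r,\log G)\le K^{1/2-\epsilon}$, then*
$$\mathcal R\asymp G^{-1/2}+\min\Big\{1,\frac{\log(eK)}{r\tau}\Big\}^{\kappa/2},$$
*with constants depending on $(A,\kappa,\epsilon)$. The rate is attained by averaging differences in means over clusters in which every arm has sample share at least $\tau$. For bounded $K$, by contrast, $\mathcal R\asymp G^{-1/2}+\min\{1,1/(r\tau\ell)\}^{\kappa/2}$.*

**Corollary 5.4** (Required number of clusters). *Let $K\to\infty$ and $\tau\asymp1/K$.*

| Cluster size | $\mathcal R\to0$ if and only if |
|---|---|
| $r=O(K^{3/4})$ | never |
| $K^{3/4}\ll r=O(K/\log K)$ | $\log G\gg K^{3/2}/r$ |
| $r\asymp K\log K$ | $\log G\ge K^{1/2-o(1)}$ |
| $r\gg K\log K$ | $G\to\infty$ |

*Proofs.* See Appendix A.6. □

**Remark 5.1** (The role of the minimum). Suppose we trim on $\min(p_0,p_k)$ alone, under the corresponding assumptions. The upper-bound proof then applies to these two arms, with $K=1$ in (1), and the identified set shrinks once $r\sqrt\tau\to\infty$. At $\tau\asymp1/K$, clusters of size $r\gg K^{1/2}$ thus suffice for pairwise trimming, while a common population requires $r\gg K^{3/4}$.

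**Remark 5.2** (Total sample size). Take $r\asymp K\log K$, $\tau\asymp1/K$ and $\log G\asymp K^{0.4}$. The growth condition $K=o((Gr)^{1/4})$ of Çetin (2025) holds easily, yet no estimator is uniformly consistent. In such designs the first-stage assumption is the binding one. Outcomes are noiseless in our hard examples, so the obstacle is learning who belongs to the target population.

## 6 Conclusion

With a threshold of order $1/K$, the GOATE has two critical cluster sizes. Identification begins at $K^{3/4}$, while estimation from a subexponential number of clusters, $\log G\le K^{1/2-\epsilon}$, begins only at $K\log K$. In the latter regime the simplest trimming rule is already rate-optimal.

We have not closed the gap of at most $\log^\kappa(eK)$ in the risk when $K\to\infty$, $\ell\ge K^{1/2-o(1)}$ and $\Gamma\to0$. A similar gap remains in $\mathcal W$. Neither affects the thresholds. Algorithm 1 has large constants and is meant to establish attainability.

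## Appendix A: Proofs

Direct substitution in (1) gives, for every $\ell>0$,
$$\ell/e\le\sqrt K\,Le^{-\eta}\le\ell.\tag{3}$$
For $\ell\ge1$ we also have
$$e^\eta\le4K,\qquad 1\le\eta\le2\lambda,\qquad L\le4\eta^2\ell.\tag{4}$$
The first bound uses $\lambda\le1.25\sqrt K$. For the last, either $\lambda\le\ell$, or $\eta\ge\log(e+\sqrt K)\ge\lambda/3$.

### A.1 Proof of Lemma 3.1

A Poisson$(\rho p_k)$ mixture of $\chi^2_{2N+1}$ laws is the noncentral $\chi^2_1$ law with parameter $2\rho p_k$. This gives the distribution of $X_k$.

Bernstein's inequality for functions of exponential type gives $\sup_{\mathbb R}|u^{(j)}|\le\omega^j$, and the bound on $\hat u$ follows. Since $\hat u$ is even, Taylor expansion gives
$$E\hat u(X_k)=\sum_{j\ge0}\frac{\hat u^{(2j)}(z_k)}{(4\rho)^jj!}.$$
Substitute the series for $\hat u$. The double series converges absolutely, and every term cancels except $u(z_k)$. □

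### A.2 Proof of Proposition 3.1

Here $C$ denotes absolute constants that do not depend on $C_1$. We first fix a large absolute $K_0$ and then choose $C_1$.

**Step 1. Small $\ell$.** Suppose that $\ell\le K^{0.45}$, or that $K\le K_0$ and $\ell\le\lambda\sqrt K$. Then $L\le2\lambda$ and $\eta\ge c\lambda$. The indicator $V=\mathbf 1\{\min_kX_k\ge b+\Delta/2\}$ errs in (iii) with probability at most $(K+1)e^{-\rho\Delta^2/4}$. This is below $0.1$ for large $C_1$. This step covers $\ell\le1$.

Two cases remain, and $\ell>1$ in both.

- (a) $\ell>\lambda\sqrt K$. Put $R=K+1$.
- (b) $K>K_0$ and $K^{0.45}<\ell\le\lambda\sqrt K$. Put $R=(K+1)e^{-2\eta}$, so that $R\ge K^{0.9}/(16\lambda^2)\ge1$.

In both cases $(K+1)e^{-2\eta}\le R\le CKe^{-2\eta}$. Put $J=\lceil\log_9R\rceil$. By (3), $3^J\le C\ell/L$.

**Step 2. Flags for deficient arms.** Convolve the indicator of $[-b-\Delta/2,b+\Delta/2]$ with a Fejér density of type $C/\Delta$. The result $f$ is even, takes values in $[0,1]$, is at least $0.9$ on $|x|\le b$, and is at most $0.1$ on $|x|\ge b+\Delta$.

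Apply $\mathrm{Amp}$ to copies of $f$. This gives $f_0$ with error at most $10^{-3}e^{-2\eta}$ on these two sets, and $f_i$ with error at most $10^{-3i}$ for $i\ge1$. Put $u_j=f_0\cdots f_j$. Then $u_0\ge u_1\ge\cdots$, and
$$u_j\ge0.998\ \text{ on }|x|\le b,\qquad u_j\le10^{-3(j+1)}e^{-2\eta}\ \text{ on }|x|\ge b+\Delta.$$
The function $u_j$ has type $C(\eta+j^2)/\Delta$, so Lemma 3.1 gives
$$\sup|\hat u_j|\le\exp\{C(1+j)^4L/C_1^2\}.\tag{5}$$

**Step 3. The outer polynomial.** For the analysis, take independent uniform variables $U_k$ on $[0,1]$. Put $I_{kj}=\mathbf 1\{U_k\le u_j(z_k)\}$ and $S_j=\sum_kI_{kj}$. Define
$$y_0=1/R,\qquad a_j=y_jS_j,\qquad y_{j+1}=y_j(3-4a_j)^2,\qquad \Phi=\prod_{j=0}^J(1-a_j).$$
Suppose $S_0\le R$. The map $a\mapsto a(3-4a)^2$ preserves $[0,1]$, and $S_{j+1}\le S_j$. Hence every $a_j$ lies in $[0,1]$, and $y_j\le9^j/R$. It follows that $\Phi\in[0,1]$ and $\Phi\ge1-\sum_j9^jS_j/R$.

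Suppose also that $S_J\ge1$. If $\sum_{j<J}a_j<1/4$, then
$$a_J\ge y_J=9^JR^{-1}\prod_{j<J}(1-4a_j/3)^2\ge1/3.$$
So in any event $\sum_ja_j\ge1/4$, and $\Phi\le e^{-1/4}<0.78$.

Let $F=E[\Phi\mathbf 1\{S_0\le R\}]\in[0,1]$. If $z_{\min}\le b$, then $P(S_J\ge1)\ge0.998$, so $F\le0.782$. If $z_{\min}\ge b+\Delta$, then $ES_j\le10^{-3(j+1)}R$, so $F\ge0.997$.

**Step 4. Unbiased estimation of $E\Phi$.** Let $\|\cdot\|$ be the sum of absolute coefficients of a polynomial in the $I_{kj}$. Put $w_j=7(K+1)\max(1,\|y_j\|)$. Then $\|3-4a_j\|\le w_j$, $\|1-a_j\|\le w_j$ and $w_{j+1}\le w_j^3$. Therefore $\|\Phi\|\le e^{C\lambda3^J}\le e^{C\ell}$.

By induction, $a_j$ has degree at most $3^{j-i}$ in $S_i$ for $i\le j$, and does not involve $S_i$ for $i>j$. So $\Phi$ has degree at most $2\cdot3^{J-i}$ in $S_i$.

Use $I_{ki}I_{kj}=I_{k,\max(i,j)}$ to make each arm appear at most once per monomial. Then replace $I_{kj}$ by $\hat u_j(X_k)$, and call the result $\hat\Phi$. Independence across arms gives $E\hat\Phi=E\Phi$. By (5),
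$$|\hat\Phi|\le\|\Phi\|\exp\Big\{CL\sum_i3^{J-i}(1+i)^4\Big\}\le e^{C\ell}.$$

**Step 5. Screening.** In case (a), $S_0\le R$ always. Put $V_0=\hat\Phi$, so that $EV_0=F$.

In case (b), use the second view $X'$ and put
$$V_0=\hat\Phi\cdot\mathbf 1\Big\{\sum_k\hat u_0(X'_k)\le R/4\Big\}.$$
Here $L\le2\lambda$, so (5) gives $|\hat u_0|\le K^{0.01}$ for large $C_1$. Both $S_0$ and $\sum_k\hat u_0(X'_k)$ have mean $ES_0$. By Hoeffding's inequality, each deviates from it by $R/5$ with probability at most $e^{-K^{0.7}}$, provided $K_0$ is large. We may also assume $e^{C\ell-K^{0.7}}\le0.001$.

If $ES_0\ge R/2$, it follows that $|EV_0|\le0.001$. If $ES_0<R/2$, it follows that $|E\Phi-F|\le0.001$. Thus $-0.001\le EV_0\le F+0.001$ always. When $z_{\min}\ge b+\Delta$, the screen is passed with probability at least $0.999$, so $EV_0\ge0.99$.

In both cases $V=0.01+0.98V_0$ satisfies (i)–(iii). □

### A.3 Upper Bounds in Theorems 5.1 and 5.2

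If $M$ is undefined, then $\Gamma\ge c$ and the bound is trivial. Otherwise $\Gamma=\eta/\sqrt{r\tau L}$, and (4) gives
$$\Gamma^\kappa\ge\Gamma^2\ge1/(4r\tau\ell).\tag{6}$$
Dividing both $r$ and $\ell$ by $a\ge1$ multiplies $\eta/\sqrt{rL}$ by at most $a^2$. So Proposition 3.1 applies at every scale. Until Step 4 we suppose that clusters have an unlimited supply of units.

**Step 1. Bias of $H$.** By (2), $[H]\le e^{\ell/8}$, and $E[H\mid W]\in[0,1]$ can be computed by treating the tests as coins.

If $z_{\min}\ge t+\Delta_i$, the coin version outputs one whenever $F_i^+=1$ and $F_j^-=1$ for all $j>i$. If $z_{\min}\le t-\Delta_i$, it outputs zero whenever $F_i^-=0$ and $F_j^+=0$ for all $j\ge i$. Each such requirement at scale $j$ fails with probability at most $e^{-5j}\le100^{-j}$. Hence
$$|E[H\mid W]-T|\le3\cdot100^{-i}\quad\text{when }|z_{\min}-t|\ge\Delta_i.$$
Assumption 2.3 gives $P(|z_{\min}-t|<\Delta_i)\le C16^i\Gamma^\kappa$ for $i\le M$. Maximality of $M$ gives $16^{-M}\le C\Gamma^2$. Summing over the shells between successive $\Delta_i$ yields
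$$E\big|E[H\mid W]-T\big|\le C\Gamma^\kappa.$$

**Step 2. Second moment of $H$.** Let $i\ge1$ be the first index with $\ell_i\le1$, so that $2^i\le2\ell$. Tests at scales $j\ge i$ are genuine coins. Hence $H\in\{0,1\}$ unless $(F_j^+,F_j^-)=(0,1)$ for all $i\le j\le M$.

The shell argument bounds the probability of that event by $C16^i\Gamma^\kappa$. This bound is trivially valid if $i>M$. Therefore
$$EH^2\le1+C\ell^4e^{\ell/4}\Gamma^\kappa\le1+Ce^{\ell/2}\Gamma^\kappa.$$

**Step 3. Outcomes.** If $r\tau\ge\ell$, then $E[\hat m_k\mid W]=m_k(1-e^{-\rho_0p_k})$ and $|Z|\le|H|$.

Suppose $r\tau<\ell$. Lemma 3.1 at $z_k=0$ shows that the factor multiplying $\bar Y_k$ vanishes when $N_k=0$. Hence $E[\hat m_k\mid W]=m_k\{1-u(z_k)\}$. Also $|\hat m_k|\le2e^{\ell/16}$, so $Z^2\le16e^{3\ell/8}$. In this case (6) gives $\Gamma^\kappa\ge1/(4\ell^2)$.

In both cases $E[\hat m_k\mid W]\in[0,1]$, and its bias on $\{T=1\}$ is at most $C/(r\tau\ell)\le C\Gamma^\kappa$. The same holds for arm $0$. Conditional independence of the blocks now gives
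$$|EZ-E[T(m_k-m_0)]|\le C\Gamma^\kappa,\qquad EZ^2\le C(1+e^{\ell/2}\Gamma^\kappa).$$

**Step 4. Aggregation.** The total block size is Poisson with mean at most $r/8$, so it exceeds $r$ with probability at most $e^{-r}$. Setting $H=Z=0$ on that event does not raise second moments. It changes means by at most $4e^{3\ell/16-r}\le C/r^2\le C\Gamma^\kappa$.

Since $e^\ell\le G$, the standard deviations of $\bar H$ and $\bar Z$ are at most
$$C(G^{-1/2}+G^{-1/4}\Gamma^{\kappa/2})\le C(G^{-1/2}+\Gamma^\kappa).$$
Since $ET\ge1/2$,
$$|\hat\theta_k-\theta_k|\le2|\bar Z-E[T(m_k-m_0)]|+2|\bar H-ET|.$$
This proves the upper bound on $\mathcal R$.

For $\mathcal W$, take $\ell=r$ and replace averages by expectations, which are identified. It remains to check that $\Gamma\asymp\Gamma_\infty$ when $\ell=r$. If $r\ge\lambda\sqrt K$, then $\eta\asymp1$ and $L\asymp r/\sqrt K$, which gives the claim. Otherwise $\tau\le1/(8K)$ makes both quantities bounded away from zero. □

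### A.4 Auxiliary Construction for One Arm

Let $\ell\ge1$, and let $B\ge2$ be an absolute constant chosen in Appendix A.5. Put
$$\beta=16(B+1)r,\qquad \omega=\max\{\sqrt{8\beta BL},\,\eta/t\},\qquad n=\lceil B\lambda\rceil,\qquad \alpha=e^{-\eta}/12,$$
$$a_0=\min\{t,\,en/\omega\},\qquad \Delta=\frac{\eta^2}{288\,\omega^2a_0},\qquad \gamma=\Delta/t.$$
By (4), $\omega a_0\ge\eta$, so $\Delta\le a_0/288$. Moreover,
$$\gamma=\frac1{288}\,\frac{\eta}{\omega t}\max\Big\{\frac\eta{\omega t},\frac\eta{en}\Big\}\asymp\Gamma\max\{\Gamma,\eta/\lambda\}.\tag{7}$$
For complex $x$, let $\mathrm{Po}(x)=(e^{-x}x^N/N!)_{N\ge0}$. Its $\ell^1$ norm is $e^{|x|-\operatorname{Re}x}$. Norms of signed measures are total masses of their absolute values.

**Lemma A.1.** *There are probability measures $\nu_s=\nu_0+s\mu$ on $\mathbb R$, for $s\in[0,1]$, such that:*

*(a) $|\nu_s(|z|<t)-s\alpha|\le e^{-n}$;*

*(b) $\nu_s(||z|-t|\le ht)\le e^{-n}h^2$ for $0<h<\gamma$;*

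*(c) $\int e^{vz^2}d\nu_s\le e^{3v\tau}$ for $0\le v\le\beta/2$;*

*(d) $\|\int\mathrm{Po}(\zeta z^2)\,d\mu\|_1\le e^{4v\tau-BL}$ whenever $|\zeta|=r$ and $v=r-\operatorname{Re}\zeta$.*

*Proof.* **Step 1. Extrapolation into a gap.** If $g$ has type $\Omega$, then for $-a<x<a$,
$$|g(x)|\le e^{\Omega\sqrt{a^2-x^2}}\sup_{y\in\mathbb R,\,|y|\ge a}|g(y)|.\tag{8}$$
Indeed, on the plane slit along these two rays, $\operatorname{Re}\sqrt{a^2-z^2}\ge|\operatorname{Im}z|$, and this real part vanishes on the slits. So $g(z)e^{-\Omega\sqrt{a^2-z^2}}$ is bounded and analytic there. The Phragmén–Lindelöf principle gives (8).

Put $z_0=t-\Delta$. If $a_0=t$, take $a=t+\Delta$ and $\psi(z)=\operatorname{sinc}^2((z-z_0)/t)$. If $a_0<t$, take $a=a_0$ and
$$\psi(z)=\operatorname{sinc}^2\Big(\frac{z-z_0}t\Big)\operatorname{sinc}^n\Big(\frac{\omega(z-z_0)}n\Big)\frac{\sin^2(\pi(z+t)/(4t))}{\sin^2(\pi(z_0+t)/(4t))}.$$
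Let $\mathcal E=\mathbb R\setminus(t+\Delta-2a,\,t+\Delta)$. Since $\omega t\ge1$, the function $\psi$ has type $5\omega$. Also $\psi(z_0)=1$, and on $\mathbb R$ we have $|\psi|\le2$ and $(z-z_0)^2|\psi|\le2\tau$.

Let $f$ have type $\omega$, and apply a translate of (8) to $f\psi$. The point $z_0$ lies $2\Delta$ from the end of the gap, and $2\sqrt{a\Delta}\le\eta/(6\omega)$. Hence $|f(z_0)|\le e^\eta\sup_{\mathcal E}|f\psi|$.

The functions $f\psi$ lie in $C_0(\mathcal E)$. The Hahn–Banach and Riesz theorems therefore give a real signed measure $\sigma$ on $\mathcal E$ with $\|\sigma\|\le e^\eta$ and $f(z_0)=\int f\psi\,d\sigma$ for all such $f$. Put $\mu_0=\alpha(\delta_{z_0}-\psi\sigma)$. Its Fourier transform vanishes on $[-\omega,\omega]$, and
$$\|\mu_0\|\le1/4,\qquad \int(z-z_0)^2\,d|\mu_0|\le\tau/6.$$

**Step 2. Localization.** Let $\phi(z)=e^{-\beta(z-z_0)^2}$ and $g(z)=\phi(z)\mathrm{Po}(\zeta z^2)$. For $z=x+iy$,
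$$\log\|\mathrm{Po}(\zeta z^2)\|_1=2\{\operatorname{Im}(\sqrt\zeta\, z)\}^2\le2vx^2+4ry^2.$$
Use $x^2\le2\tau+2(x-z_0)^2$, $v\le2r$ and $\beta\ge16r$ to get
$$\|g(x+iy)\|_1\le\exp\{4v\tau-\beta(x-z_0)^2/2+2\beta y^2\}.$$
Shifting the contour to $|y|=|\xi|/(4\beta)$ bounds the $\ell^1$ norm of the Fourier transform of $g$ at $\xi$ by $\sqrt{2\pi/\beta}\,e^{4v\tau-\xi^2/(8\beta)}$. Only $|\xi|>\omega$ contributes to $\int g\,d\mu_0$. Fourier inversion and the Gaussian tail bound give
$$\Big\|\int g\,d\mu_0\Big\|_1\le2\|\mu_0\|e^{4v\tau-\omega^2/(8\beta)}\le\tfrac12e^{4v\tau-BL}.$$
Taking $\zeta=r$ and summing coordinates shows that $\varepsilon_0=\int\phi\,d\mu_0$ satisfies $|\varepsilon_0|\le e^{-BL}/2$.

Put $z_1=\sqrt{2\tau}$ and $\mu=\phi\mu_0-\varepsilon_0\delta_{z_1}$. Then $\mu$ has total mass zero, has norm at most $1/2$, and satisfies (d). Define the probability measures
$$\nu_s=(1-s)\mu^-+s\mu^++(1-\|\mu^-\|)\delta_{z_1}.$$

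**Step 3. Properties (a)–(c).** Away from $z_1$ we have $\nu_s\le\phi|\mu_0|$, and $\nu_s(\{z_0\})=s\alpha$.

If $a_0=t$, then $\mathcal E=\{|z|\ge t+\Delta\}$, and (a) and (b) are immediate. If $a_0<t$, points on the left ray of $\mathcal E$ are at least $a=en/\omega$ from $z_0$. On that ray,
$$|\psi(z)|\le2e^{-n}\min\{1,(z+t)^2/t^2\},$$
which gives (a) and (b).

For (c), write $u=z-z_0$. We have $e^{vz_1^2}=e^{2v\tau}$ and $e^{vz^2}\le e^{2v\tau}(1+2vu^2e^{2vu^2})$. Since $e^{2vu^2}\phi\le1$, the integral is at most $e^{2v\tau}(1+v\tau/3)\le e^{3v\tau}$. □

### A.5 Lower Bounds in Theorems 5.1 and 5.2

Take $\ell=\min(r,\log G)$ for Theorem 5.1 and $\ell=r$ for Theorem 5.2. In Steps 1–4, $C$ is absolute and does not depend on $B$.

**Step 1. A random intensity.** Put $d=\lfloor\sqrt{K\alpha}/3\rfloor$. We claim that there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments through order $d$ and
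$$\int(1-\alpha s)^K\,d(\pi_0-\pi_1)\ge1/50.\tag{9}$$
If $d=0$, take $\delta_0$ and $\delta_1$, and use $K\alpha\ge1/48$ from (4).

Suppose $d\ge1$. A polynomial of degree $d$ within $0.1$ of $(1-\alpha s)^K$ on $[0,1]$ would fall by at least $0.43$ between $0$ and $1/(K\alpha)$. Markov's inequality for polynomials bounds its derivative by $2.2d^2<0.25K\alpha$, a contradiction. By Hahn–Banach duality, some pair with matching moments has a difference in means equal to twice the best approximation error (see Wu and Yang, 2016). This proves (9).

Under $\Pi_i$, draw $s\sim\pi_i$, and then draw $z_1,\dots,z_K$ independently from $\nu_s$. Put $p_k=z_k^2$, $|p|=\sum_{k\ge1}p_k$ and $p_0=1-|p|$. For now $p_0$ may be negative.

**Step 2. The counts are close.** Let $Q_p$ be the multinomial formula with $r$ trials, regarded as a signed measure on count vectors. Cauchy's formula gives
$$Q_p(N)=\frac{r!}{2\pi i}\oint_{|\zeta|=r}e^\zeta\zeta^{-r-1}\prod_{k=1}^K\mathrm{Po}(\zeta p_k)_{N_k}\,d\zeta.$$
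Expand $(\nu_0+s\mu)^{\otimes K}$. Terms with at most $d$ factors $\mu$ cancel in $\Pi_0-\Pi_1$. By Lemma A.1(c) and (d),
$$\Big\|\int\bigotimes_{k\ge1}\mathrm{Po}(\zeta p_k)\,d(\Pi_0-\Pi_1)\Big\|_1\le e^{4vK\tau}\sum_{j>d}(Ke^{-BL})^j\le2e^{v/2-BL(d+1)/2}.$$
By (3), $L(d+1)\ge\ell/30$. For $\zeta=re^{i\vartheta}$ we have $|e^\zeta|=e^{r-v}$ and $v=r(1-\cos\vartheta)$, so $\int_{-\pi}^\pi e^{-v/2}d\vartheta\le Cr^{-1/2}$. Stirling's formula now yields
$$\Big\|\int Q_p\,d(\Pi_0-\Pi_1)\Big\|\le Ce^{-B\ell/60}.\tag{10}$$

**Step 3. Returning to the simplex.** Whenever $|p|>1/2$, replace $p$ by the uniform vector $\bar p$, whose entries are at least $4\tau$. We have $\|Q_p\|\le e^{2r|p|}$. By Lemma A.1(c) with $v=\beta/2$,
$$\int_{|p|>1/2}e^{2r|p|}\,d\Pi_i\le e^{3K\tau\beta/2-\beta/4+r}\le e^{-Br}.$$
So (10) still holds after the replacement, and $p_0\ge4\tau$ always. Put $q_i=\Pi_i(T=1)$. Since $Ke^{-n}\le e^{-B}$, Lemma A.1(a), (b) and (9) give, for large $B$,
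$$q_0-q_1\ge1/100,\qquad \Pi_i(|p_{\min}-\tau|\le h\tau)\le h^2\quad(0<h<\gamma).\tag{11}$$

**Step 4. Exact matching when $\ell=r$.** Let $\Xi=\int p^{\otimes r}d(\Pi_0-\Pi_1)$, a symmetric signed measure on assignment sequences. Its norm is the left side of (10).

For a sequence $(k_1,\dots,k_r)$ and nonempty $S\subseteq\{1,\dots,r\}$, let $p^S$ be the empirical distribution of $(k_i)_{i\in S}$. By polarization, the symmetrized point mass at this sequence equals
$$\frac1{r!}\sum_S(-1)^{r-|S|}|S|^r(p^S)^{\otimes r}.$$
The absolute coefficients sum to at most $(2e)^r$.

Next, $x\mapsto((1-x)\bar p+xp^S)^{\otimes r}$ is a polynomial of degree at most $r$. Lagrange interpolation expresses its value at $1$ through its values at $j/(2r)$, for $j=0,\dots,r$. The absolute coefficients sum to at most $(4r)^r/r!\le(4e)^r$. At all these nodes $p_{\min}\ge2\tau$.

Thus $\Xi=\int p^{\otimes r}d\chi$ for a signed measure $\chi$ on $\{p_{\min}\ge2\tau\}$. It has total mass zero, and $\|\chi\|\le(8e^2)^rCe^{-Br/60}\le1$ for large $B$. Replace $\Pi_0$ and $\Pi_1$ by the normalizations of $\Pi_0+\chi^-$ and $\Pi_1+\chi^+$. The two laws of assignments are now identical, and (11) holds with $1/200$ in place of $1/100$.

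**Step 5. Two causal models.** Put $w=\min(A,1/2)\gamma^\kappa$. Under $P_i$, a cluster is of one of two kinds.

- With probability $w$, it has $p\sim\Pi_i$, $Y(0)=0$, and $Y(k)=1$ for all $k\ge1$.
- Otherwise it has $p=\bar p$, and all its potential outcomes are zero.

Then $P_i(T=1)\ge1/2$. The probability in Assumption 2.3 is at most $wh^2\le Ah^\kappa$ for $h<\gamma$, and at most $w\le Ah^\kappa$ for $\gamma\le h\le1/2$. So $P_i\in\mathcal P$. Also,
$$\theta_k(P_i)=\frac{wq_i}{1-w+wq_i},\qquad \theta_k(P_0)-\theta_k(P_1)\ge w/400.$$

If $\ell=r$, the two models are observationally equivalent. If $\ell=\log G$, the total variation distance between the full samples is at most $CG^{1-B/60}\le1/2$ for large $B$. Le Cam's two-point bound gives $\mathcal R\ge c\gamma^\kappa$, and the case $\ell=r$ gives $\mathcal W\ge c\gamma^\kappa$. Now apply (7), together with $\eta\ge1$ and $\Gamma\asymp\Gamma_\infty$ for Theorem 5.2.

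Finally, take $p=\bar p$ and $Y(0)=0$. Let all treated outcomes in a cluster equal one Bernoulli variable with mean $1/2\pm cG^{-1/2}$. The two-point bound gives $\mathcal R\ge cG^{-1/2}$. □

### A.6 Proofs of Corollaries 5.3 and 5.4

If $\ell\le K^{1/2-\epsilon}$, then $\eta\asymp L\asymp\lambda$. If $K$ is bounded, then $\eta\asymp\lambda\asymp1$ and $L\asymp\ell$. In both cases the bounds of Theorem 5.1 match and give the stated rates.

For the plug-in rule, let $\hat T$ indicate that all sample shares are at least $\tau$. If $|p_{\min}-\tau|\ge h\tau$ with $h\le1$, Chernoff's bound gives
$$P(\hat T\ne T\mid W)\le(K+1)e^{-r\tau h^2/4}.$$
Sum over dyadic values of $h$, starting at a large multiple of $\sqrt{\lambda/(r\tau)}$, and use Assumption 2.3. This gives $P(\hat T\ne T)\le C\{\lambda/(r\tau)\}^{\kappa/2}$.

When $\hat T=1$, every arm is observed, and the difference in means is bounded and unbiased given $W$ and the assignments. The numerator and denominator of the estimator therefore have bias at most $P(\hat T\ne T)$ and standard deviation at most $G^{-1/2}$. Their ratio lies in $[-1,1]$, with $0/0=0$, and $ET\ge1/2$. The rate in Corollary 5.3 follows.

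For Corollary 5.4, take the rows in order.

1. The first row follows from Theorem 5.2 and $\mathcal R\ge\mathcal W/2$.
2. In the second row $r\tau\lambda=O(1)$, so $\Gamma\to0$ requires $\ell\gg K^{3/2}/r$. That condition forces $\eta\to1$, so it is also sufficient. Since $r\gg K^{3/2}/r$, it restricts only $\log G$.
3. In the third row $\Gamma\asymp\min\{1,\eta/\sqrt{\lambda L}\}$. This tends to zero if $\ell\ge K^{1/2-o(1)}$. It stays bounded away from zero along any subsequence with $\ell\le K^{1/2-\epsilon}$.
4. In the last row, (4) gives $\Gamma\le2\sqrt{\lambda/(r\tau)}\to0$. □
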